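\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,amsfonts}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{{\mathbb R}}

\begin{document}
\title{\bf Observation estimates from discrete sets for a semilinear heat equation in $\mathbb{R}^n$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study bounded, square integrable solutions of a heat equation in $\R^n$ with a locally Lipschitz nonlinearity vanishing at zero. The solutions are observed at one time $T$, on a countable set that comes within distance $\rho/|x|$ of every distant point $x$. If $\rho<2\pi T$, the difference of two solutions satisfies a H\"older interpolation inequality and an observation estimate. If $\rho>2\pi T$, then for every such nonlinearity and in every dimension, two different solutions agree at time $T$ on a discrete set of this kind. For example, on the line the values at the points $\pm\sqrt k$, $k=1,2,\ldots$, determine the solution when $T>1/(8\pi)$, and need not do so when $T<1/(8\pi)$. The endpoint $\rho=2\pi T$ is not treated.
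\end{abstract}

\section{Introduction}

Fix $T>0$ and consider the Cauchy problem
\begin{equation}\label{eq}
\left\{
\begin{array}{ll}
\partial_t y-\triangle y+f(y)=0,& \textrm{ in } \R^{n}\times(0,T],\\
y(x,0)=y^0(x), & \textrm{ in } \R^{n}.
\end{array}
\right.
\end{equation}
By a solution we mean a real function in $C([0,T];L^2(\R^n))\cap L^\infty(\R^n\times(0,T))$ satisfying (\ref{eq}) in the sense of distributions. Zheng and Yu \cite{ZY} proved that, for locally Lipschitz $f$, a solution is determined by its restriction at time $T$ to an open set containing a ball of fixed radius in each cube of a tiling. They quantified this by an interpolation inequality and an observation estimate. Earlier estimates of this type are in \cite{PW} for convex domains and in \cite{DWZ} for linear equations in $\R^n$.

Solutions are continuous at time $T$, so they can also be measured by point sensors. We ask whether the two estimates of \cite{ZY} hold for a \emph{discrete} observation set, and how close together the sensors must be.

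For observation in $L^2(\omega)$, the set $\omega$ must be thick \cite{EV,WWZZ}. The difference of two solutions of (\ref{eq}) solves a heat equation with a bounded potential depending on $x$ and $t$. For such equations, observation from sets of positive measure was obtained recently by Zhu \cite{Zhu} in one dimension and by Wang and Zhang \cite{WZ} in general. When $n=1$, a set with a finite accumulation point gives uniqueness by Angenent's theorem \cite{An}. Lattices suffice for nonnegative solutions of linear equations \cite{WZZ}, but a difference of solutions has no sign.

For time-independent operators, some sets of measure zero and of Hausdorff dimension close to $n$ can be used \cite{BM}. When $f=0$ and $n=1$, uniqueness from a discrete set amounts to the completeness of translates of a Gaussian. This was studied by Zalik \cite{Za} and Ascensi \cite{As} by means of entire functions, and sequences growing like $\sqrt k$ are the borderline case. That method does not apply to (\ref{eq}), since $y(\cdot,T)$ is in general not analytic. Similar sequences occur in Fourier uniqueness \cite{KNS} and in uniqueness theorems at two times for Schr\"odinger equations \cite{KR,JPR}. We know of no earlier one-time estimate from a discrete set for (\ref{eq}) with a general Lipschitz nonlinearity.

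\textit{Notation:} We write $B_r(x_0)$ for the open ball with center $x_0$ and radius $r$, and $B_r=B_r(0)$. The norm of $L^p(\R^n)$ is $\|\cdot\|_p$, and $\|g\|_{H^{-1}}=\|(1-\triangle)^{-1/2}g\|_2$. When $n=1$, radial means even. For $c>0$ we put
\[
S_c:=\{x\in\R^n : |x|^2=ck \textrm{ for some integer } k\geq1\}.
\]

Our condition on the observation set is the following.
\begin{itemize}
\item[($A_1$)] The set $\omega\subset\R^n$ is countable, and there are $\rho,R_0>0$ such that for every $x$ with $|x|\geq R_0$, some $\lambda\in\omega$ satisfies $|\lambda-x|\leq\rho/|x|$.
\end{itemize}

\begin{remark}\label{rem:ex}
For any $\rho>c/4$, the set $S_c$ contains a locally finite set satisfying $(A_1)$: take a finite $1/k$-net of the sphere of radius $\sqrt{ck}$, for each $k$. When $n=1$ this is $S_c=\{\pm\sqrt{ck}\}$ itself. Condition $(A_1)$ persists, with a larger $R_0$, if any bounded part of $\omega$ is removed.
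\end{remark}

On the nonlinearity we make the same assumption as in \cite[Theorem 1.1]{ZY}.
\begin{itemize}
\item[($A_2$)] $f:\R\to\R$ is locally Lipschitz and $f(0)=0$.
\end{itemize}

\begin{theorem}\label{th1}
Assume $(A_1)$, $(A_2)$ and
\begin{equation}\label{thr}
\rho<2\pi T.
\end{equation}
Let $y_1,y_2$ be solutions of (\ref{eq}) with initial values $y_1^0,y_2^0$. Suppose $|y_1|,|y_2|\leq M$, and let $L_M$ be the Lipschitz constant of $f$ on $[-M,M]$. Put
\[
\mathbb{O}:=\sum_{\lambda\in\omega}\frac{|y_1-y_2|^2(\lambda,T)}{(1+|\lambda|)^n}.
\]
There are $\beta=\beta(n,\rho/T)\in(0,1)$ and $C=C(n,\rho,R_0,T,L_M)$ with the following properties.

\noindent$(i)$ We have
\begin{equation}\label{int}
\int_{\R^n}|y_1-y_2|^2(x,T)\,dx\leq C\Big(\int_{\R^n}|y_1^0-y_2^0|^2dx\Big)^{1-\beta}\mathbb{O}^{\beta}.
\end{equation}
$(ii)$ If $y_1^0\neq y_2^0$, then
\begin{equation}\label{obs}
\int_{\R^n}|y_1^0-y_2^0|^2dx\leq C\exp\Big(C\frac{\|y_1^0-y_2^0\|_2^2}{\|y_1^0-y_2^0\|_{H^{-1}}^2}\Big)\,\mathbb{O}.
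\end{equation}
In particular, if $y_1(\cdot,T)=y_2(\cdot,T)$ on $\omega$, then $y_1=y_2$ in $\R^n\times[0,T]$.
\end{theorem}

\begin{remark}
We record three consequences.
\begin{itemize}
\item[(a)] Let $y_1\neq y_2$, and let $Z$ be the set where they agree at time $T$. Applying the theorem to a countable dense subset of $Z$ gives
\[
\limsup_{|x|\to\infty}\,|x|\,\mathrm{dist}(x,Z)\geq2\pi T.
\]
\item[(b)] The uniqueness statement extends to unbounded $L^2$ data, provided the solutions lie in $C([0,T];L^2(\R^n))$ and are bounded on $\R^n\times[\delta,T]$ for each $\delta>0$. Since (\ref{thr}) is strict, one can apply the theorem on $[\delta,T]$ and let $\delta\to0$.
\item[(c)] The proof uses only that $y_1-y_2$ solves a heat equation with a bounded real potential. The estimates therefore hold for these linear equations too.
\end{itemize}
\end{remark}

The constant in (\ref{thr}) cannot be increased for any nonlinearity.

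\begin{theorem}\label{th2}
Assume $(A_2)$ and let $c>8\pi T$. Let $y_1$ be a radial solution of (\ref{eq}), for instance $y_1=0$. For every $\varepsilon>0$ there is a radial solution $y_2$ such that
\[
0<\|y_1^0-y_2^0\|_2+\|y_1^0-y_2^0\|_\infty<\varepsilon,\qquad y_1(\cdot,T)=y_2(\cdot,T)\ \textrm{ on } S_c,
\]
while $y_1(\cdot,T)\not\equiv y_2(\cdot,T)$.
\end{theorem}

\begin{remark}
The two theorems combine as follows.
\begin{itemize}
\item[(d)] If $\rho>2\pi T$, choose $c\in(8\pi T,4\rho)$. By Remark \ref{rem:ex}, there is a discrete set satisfying $(A_1)$ for which (\ref{int}), (\ref{obs}) and uniqueness all fail.
\item[(e)] The set $S_c$ has the minimal observation time $c/(8\pi)$, independently of $f$ and $n$. A measurement on $S_c$ at a later time determines every solution, and a measurement at an earlier time does not. We do not decide what happens at the minimal time itself.
\end{itemize}
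\end{remark}

The proof of Theorem \ref{th1} joins two known tools. The first is the family of Gaussian weights used by Escauriaza, Kenig, Ponce and Vega \cite{EKPV} for the parabolic Hardy uncertainty principle. They assume Gaussian decay at time $T$, which we do not have. We therefore let the parameter of the family vary slowly with $\ln|x|$, and obtain a single weight that is negative at infinity. Near a suitable point $x$, the weighted solution is then close to a function with frequencies at most about $|x|/(4T)$. The second tool is Beurling's sampling theorem \cite{Be}, by which such a function cannot have a zero in every ball of a fixed radius less than $\frac{\pi}{2}\cdot\frac{4T}{|x|}$. This explains (\ref{thr}). One step uses compactness, so the constant $C$ is not explicit.

Section 2 treats the equation for the difference of two solutions. Section 3 proves a local interpolation inequality, and Section 4 proves the two theorems. Appendix A contains the construction behind Theorem \ref{th2}.

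\section{The equation for the difference}

In the setting of Theorem \ref{th1}, the function $\varphi=y_1-y_2$ satisfies
\begin{equation}\label{lin}
\partial_t\varphi-\triangle\varphi=V(x,t)\varphi,\qquad |V|\leq K,
\end{equation}
with $V$ real and $K=L_M$. The energy inequality gives
\begin{equation}\label{en}
\|\varphi(t)\|_2\leq e^{Kt}\|\varphi(0)\|_2 .
\end{equation}
We also use the interior estimates for parabolic equations \cite{LSU}. A solution of (\ref{lin}) in $L^2(B_2\times(t_0,t_2))$ belongs to $W^{2,1}_p(B_1\times(t_1,t_2))$ for $t_0<t_1<t_2$ and all $p<\infty$, with a bound in terms of its $L^2$ norm. In particular, it is H\"older continuous up to the final time $t_2$. The same bounds hold when a bounded smooth drift is added.

The next lemma goes back to Bardos and Tartar \cite{BT}. It is used in this form in \cite{PW,ZY}.

\begin{lemma}\label{lem:BT}
Let $\varphi\in C([0,T];L^2(\R^n))$ solve (\ref{lin}), with $\varphi(0)\neq0$. Then, with $C=C(K,T)$,
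\[
\|\varphi(0)\|_2^2\leq\exp\Big(C\frac{\|\varphi(0)\|_2^2}{\|\varphi(0)\|_{H^{-1}}^2}\Big)\|\varphi(T)\|_2^2 .
\]
\end{lemma}

\begin{proof}
As long as $\varphi(t)\ne0$, put $N=\|\varphi\|_2^2/\|\varphi\|_{H^{-1}}^2\geq1$ and $u=(1-\triangle-N)\varphi$. Then
\[
N'=\frac{-2\|u\|_{H^{-1}}^2+2\langle u,(V+1)\varphi\rangle_{H^{-1}}}{\|\varphi\|_{H^{-1}}^2}\leq\frac{(K+1)^2}{2}N,
\]
and $\frac{d}{dt}\ln\|\varphi\|^2_{H^{-1}}\geq-2(K+2)N$. Hence $\varphi(t)$ never vanishes, and $\|\varphi(0)\|_{H^{-1}}^2\leq e^{CN(0)}\|\varphi(T)\|_2^2$. Multiply by $N(0)\leq e^{N(0)}$.
\end{proof}

Theorem \ref{th2} rests on the following existence result, proved in Appendix A.

\begin{theorem}\label{th:ex}
Let $c>8\pi$. Let $F(x,t,w)$ be a real measurable function on $\R^n\times(0,1)\times\R$ which is radial in $x$ and $K$-Lipschitz in $w$, with $F(x,t,0)=0$. Then the equation
\[
\partial_tw-\triangle w=F(x,t,w)
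\]
has nonzero radial solutions $w\in L^2(\R^n\times(0,1))$, of arbitrarily small norm, such that $w(\cdot,1)=0$ on $S_c$.
\end{theorem}

\section{A local interpolation inequality}

In this section $T=1$. We show that point values in a large annulus control the solution in the ball which the annulus surrounds.

\begin{theorem}\label{th:loc}
Let $0<\rho<2\pi$ and $K\geq0$. There are $L>1$ and $c_1,c_2>0$ depending on $(n,\rho)$, and $C,R_1\geq1$ depending on $(n,\rho,K)$, with the following property. Let $\varphi$ be a real solution of (\ref{lin}) in $\R^n\times(0,1)$ which is square integrable on bounded sets. Let $R\geq R_1$ and $A_R=B_{LR}\setminus B_R$. Let $P:A_R\to\R^n$ be a Borel map with $|P(x)-x|\leq\rho/|x|$. Then
\begin{equation}\label{loc}
\int_{B_R}|\varphi(x,1)|^2dx\leq Ce^{-c_1R^2}\,\mathbb{E}+Ce^{c_2R^2}\int_{A_R}|\varphi(P(x),1)|^2dx,
\end{equation}
where $\mathbb{E}=\int_0^1\int_{B_{LR}}|\varphi|^2dxdt$.
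\end{theorem}

The proof needs three lemmas. For smooth real functions $\Phi,\mu$ on $\R^n\times[0,1]$, define
\[
q:=\partial_t\Phi+|\nabla\Phi|^2,\qquad \mathcal{B}:=\partial_tq+2\nabla\Phi\cdot\nabla q+4\mu q .
\]
The first lemma is the usual commutator computation of logarithmic convexity (compare \cite{EKPV}), with a multiplier $\mu$ that may depend on $x$.

\begin{lemma}\label{lem:car}
Suppose $\nabla^2\Phi\geq\mu I$. Let $u\in W^{2,1}_2(\R^n\times(0,1))$ be real with bounded support. Put $v=e^\Phi u$, $g=e^\Phi(\partial_t-\triangle)u$ and
\[
H(t)=\int_{\R^n}v^2dx,\qquad D(t)=\int_{\R^n}\big(qv^2-|\nabla v|^2\big)dx .
\]
Then $H$ and $D$ are absolutely continuous, and
\begin{align}
H'&=2D+2\int_{\R^n}gv\,dx,\label{H}\\
D'&\geq\int_{\R^n}\big(\mathcal{B}+2\triangle\mu-\triangle^2\Phi-4\mu^2\big)v^2dx-\int_{\R^n}g^2dx.\label{D}
\end{align}
\end{lemma}

\begin{proof}
By density we may assume that $u$ is smooth. We have $\partial_tv=\mathcal{S}v+\mathcal{A}v+g$, where $\mathcal{S}=\triangle+q$ is symmetric and $\mathcal{A}=-2\nabla\Phi\cdot\nabla-\triangle\Phi$ is antisymmetric in $L^2(\R^n)$. Since $D=\langle\mathcal{S}v,v\rangle$, (\ref{H}) follows. Integration by parts gives
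\begin{align*}
2\langle\mathcal{S}v,\mathcal{A}v\rangle&=\int4\nabla^2\Phi(\nabla v,\nabla v)\,dx+\int\big(2\nabla\Phi\cdot\nabla q-\triangle^2\Phi\big)v^2dx,\\
\int\mu|\nabla v|^2dx&=\int\big(\mu q+\tfrac12\triangle\mu\big)v^2dx-\langle\mathcal{S}v,\mu v\rangle .
\end{align*}
Insert these in $D'=\int\partial_tq\,v^2dx+2\langle\mathcal{S}v,\partial_tv\rangle$ and use $\nabla^2\Phi\geq\mu I$. This yields
\[
D'\geq\int\big(\mathcal{B}+2\triangle\mu-\triangle^2\Phi\big)v^2dx+2\|\mathcal{S}v\|_2^2-4\langle\mathcal{S}v,\mu v\rangle+2\langle\mathcal{S}v,g\rangle .
\]
The last three terms add up to at least $-4\|\mu v\|_2^2-\|g\|_2^2$.
\end{proof}

We note two formulas. If $\Phi=\gamma(t)|x-x_0|^2+\theta(t)$ and $\mu=2\gamma$, then with $Q:=\gamma'+4\gamma^2$,
\begin{equation}\label{quad}
q=Q|x-x_0|^2+\theta',\qquad \mathcal{B}=(Q'+16\gamma Q)|x-x_0|^2+\theta''+8\gamma\theta' .
\end{equation}
For any pair $(\Phi,\mu)$, the dilated pair $\Phi_R=R^2\Phi(x/R,t)$, $\mu_R=\mu(x/R,t)$ has
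\begin{equation}\label{dil}
q_R=R^2q(x/R,t),\qquad\mathcal{B}_R=R^2\mathcal{B}(x/R,t),
\end{equation}
and dilation preserves the condition $\nabla^2\Phi\geq\mu I$.

The second lemma constructs the weight.

\begin{lemma}\label{lem:w}
Let $\kappa>1/4$. There are $L>1$ and smooth $\Phi,\mu$ on $\R^n\times[0,1]$ such that

\noindent$(i)$ $\nabla^2\Phi\geq\mu I$ and $\mathcal{B}>0$ everywhere;\\
$(ii)$ $q(x,1)<\kappa^2|x|^2$ for all $x$;\\
$(iii)$ $\Phi(x,t)<0$ if $t=0$ or $|x|\geq L$;\\
$(iv)$ $\Phi(x,1)>0$ and $q(x,1)<0$ if $|x|\leq1$.
\end{lemma}

\begin{proof}
\noindent{\it Step 1. A family of quadratic weights.}

For $m\in[0,4]$ and small $\varepsilon\geq0$, let $\gamma(t,m)$ and $\theta(t)$ solve
\begin{align*}
&\gamma''+24\gamma\gamma'+64\gamma^3=\varepsilon,&&\gamma(0)=-\varepsilon,\quad\gamma'(0)=m,\\
&\theta''+8\gamma(\cdot,4)\,\theta'=\varepsilon,&&\theta(0)=-\varepsilon,\quad\theta'(0)=-\tfrac12,
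\end{align*}
where primes denote $t$-derivatives. The first equation says that $Q'+16\gamma Q=\varepsilon$. For $\varepsilon=0$,
\begin{equation}\label{expl}
\gamma=\frac{mt}{1+4mt^2},\qquad Q=\frac{m}{(1+4mt^2)^2},\qquad\theta=-\frac18\arctan4t ,
\end{equation}
and these functions $\gamma$ are the ones of \cite{EKPV}. In this case
\[
Q(1,m)\leq\tfrac1{16},\quad Q(1,4)=\tfrac4{289},\quad\theta'(1)=-\tfrac1{34},\quad\gamma(1,4)+\theta(1)>\tfrac4{17}-\tfrac{\pi}{16}>0 .
\]
For small $\varepsilon$ the solutions exist on $[0,1]$ and depend smoothly on $(m,\varepsilon)$. Moreover $\gamma(t,0)=\varepsilon(t^2/2-1)+O(\varepsilon^2)$. We can therefore fix $\varepsilon>0$ such that
\begin{gather}
\max_{m\in[0,4]} Q(1,m)<\kappa^2,\qquad 0<2Q(1,4)<\min\{\tfrac1{16},-\theta'(1)\},\label{p1}\\
\gamma(1,4)+\theta(1)>0,\qquad \gamma(\cdot,0)<0,\ \ \theta<0,\ \ \theta'<0\ \textrm{ on }[0,1].\label{p2}
\end{gather}

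\noindent{\it Step 2. Slow variation of the parameter.}

Take a smooth $\sigma:\R\to[0,4]$ with $\sigma=4$ on $(-\infty,1]$ and $\sigma=0$ on $[2,\infty)$. Fix a unit vector $x_0$ and write $z=x-x_0$. For small $\eta>0$ put $m(x)=\sigma(\eta\ln|z|)$, with $m(x_0)=4$, and
\[
\Phi=\gamma(t,m(x))|z|^2+\theta(t),\qquad\mu=2\gamma(t,m(x))-\sqrt\eta .
\]
Below, $\gamma$ and $Q$ are evaluated at $(t,m(x))$, and the implied constants do not depend on $\eta$. Since $\nabla m=O(\eta/|z|)$ and $\nabla^2m=O(\eta/|z|^2)$,
\[
\nabla\Phi=2\gamma z+O(\eta|z|),\quad\nabla\partial_t\Phi=2\gamma'z+O(\eta|z|),\quad\nabla^2\Phi=2\gamma I+O(\eta).
\]
As in (\ref{quad}), it follows that
\begin{align*}
q&=Q|z|^2+\theta'+O(\eta|z|^2),\\
\mathcal{B}&=\varepsilon|z|^2+\theta''+8\gamma\theta'+O\big(\sqrt\eta\,(1+|z|^2)\big).
\end{align*}
The function $\theta''+8\gamma\theta'-\varepsilon$ is bounded and vanishes for $|z|\leq e^{1/\eta}$, so it is $O(\eta|z|^2)$. Hence $\mathcal{B}=(\varepsilon+O(\sqrt\eta))(1+|z|^2)$, and $(i)$ holds for small $\eta$.

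If $|z|\leq e^{1/\eta}$, then $m=4$ and (\ref{quad}) is exact. By (\ref{p1}),
\[
q(x,1)\leq2Q(1,4)(|x|^2+1)+\theta'(1)<\tfrac1{16}|x|^2 .
\]
If $|z|\geq e^{1/\eta}$, then $|x|\geq(1-e^{-1/\eta})|z|$. So for small $\eta$,
\[
q(x,1)\leq\big(\max_mQ(1,m)+O(\eta)\big)|z|^2<\kappa^2|x|^2 .
\]
This proves $(ii)$.

We have $\Phi(x,0)=-\varepsilon(1+|z|^2)$, and $\Phi<0$ for $|z|\geq e^{2/\eta}$ by (\ref{p2}). This proves $(iii)$. Finally, $\Phi(0,1)>0$ by (\ref{p2}) and $q(0,1)<0$ by $(ii)$. So the inequalities in $(iv)$ hold near $x=0$. A dilation as in (\ref{dil}) makes them hold for $|x|\leq1$, and preserves $(i)$--$(iii)$ with a larger $L$.
\end{proof}

The third lemma is a Liouville property. The second half of its proof is the argument for Beurling's sampling theorem \cite{Be,OU}. It uses the following inequality of Duffin and Schaeffer \cite{DS}: if an entire function $h$ of exponential type at most $k$ is real on $\R$ and satisfies $|h|\leq1$ there, then $h'^2+k^2h^2\leq k^2$ on $\R$.

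\begin{lemma}\label{lem:liou}
Let $b\in\R^n$ and $q_0\in\R$. Let $w(z,s)$ be real, continuous and of polynomial growth on $\R^n\times(-\infty,0]$, and suppose that
\begin{equation}\label{anc}
\partial_sw=\triangle w-2b\cdot\nabla w+q_0w\quad\textrm{for } s<0.
\end{equation}
Then $w(\cdot,0)=0$ in each of the following cases:

\noindent$(i)$ $q_0<0$;\\
$(ii)$ for some $d>0$ with $q_0<(\frac{\pi}{2d})^2$, every closed ball of radius $d$ contains a zero of $w(\cdot,0)$.
\end{lemma}

\begin{proof}
Let $\widehat\psi\in C_0^\infty(\{\xi:|\xi|^2>q_0\})$, and define $\psi_\tau$ for $\tau\geq0$ by
\[
\widehat{\psi_\tau}(\xi)=e^{\tau(q_0-|\xi|^2+2ib\cdot\xi)}\widehat\psi(\xi).
\]
By (\ref{anc}), $\int w(z,-\tau)\psi_\tau(z)\,dz$ does not depend on $\tau$. Every Schwartz seminorm of $\psi_\tau$ decays exponentially as $\tau\to\infty$, so this integral is zero. Thus the Fourier transform of $w(\cdot,0)$ is supported in $\{|\xi|^2\leq q_0\}$. This settles $(i)$.

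In case $(ii)$ we may assume $q_0\geq0$. Choose $k$ with $\sqrt{q_0}<k<\frac{\pi}{2d}$. Choose a real Schwartz function $\zeta\not\equiv0$ whose Fourier transform is supported in $B_{k-\sqrt{q_0}}$. Then $h=\zeta w(\cdot,0)$ has exponential type at most $k$ on every line. It tends to zero at infinity, so $|h|$ attains its maximum $m$ at some $z_0$. There is a zero $z_1$ of $h$ with $|z_1-z_0|\leq d$.

For $m'>m$, the inequality quoted above shows that $\arcsin(h/m')$ is $k$-Lipschitz on every line. Comparing $z_0$ and $z_1$ gives $\arcsin(m/m')\leq kd<\pi/2$. Letting $m'\downarrow m$, we find $m=0$. Since $\zeta$ is analytic, it is nonzero on a dense set, and so $w(\cdot,0)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:loc}]
Take $L,\Phi,\mu$ from Lemma \ref{lem:w} with $\kappa=\frac{\pi}{2\rho}>\frac14$. The set $\{\Phi\geq0\}$ is a compact subset of $B_L\times(0,1]$. Choose a smooth $\chi$ with $0\leq\chi\leq1$ and compact support in $B_L\times(0,1]$, equal to $1$ in a relative neighborhood of this set. We apply Lemma \ref{lem:car} to the pair $(\Phi_R,\mu_R)$ and the function $u=\chi(x/R,t)\varphi$, and keep the notation $v,g,H,D$. Constants $C$ depend only on $(n,\rho,K)$.

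\medskip
\noindent{\it Step 1. For all large $R$,}
\begin{equation}\label{max}
\max_{0\leq t\leq1}H(t)\leq C\big(H(1)+\mathbb{E}\big).
\end{equation}

We have $g=Vv+g_1$, where $g_1$ collects the terms containing derivatives of $\chi$. On the support of these terms $e^{\Phi_R}\leq1$. The local energy inequality for (\ref{lin}) therefore gives
\begin{equation}\label{cac}
\int_0^1\|g_1(t)\|_2^2\,dt+\|u(1)\|_2^2\leq C\mathbb{E}.
\end{equation}
On the support of $u$ we have $\mathcal{B}_R\geq c_0R^2$ for some $c_0>0$, by (\ref{dil}). The functions $\triangle\mu_R$, $\triangle^2\Phi_R$ and $\mu_R$ are bounded there, uniformly in $R\geq1$. So for large $R$, (\ref{D}) gives
\[
D'\geq(c_0R^2-C-2K^2)H-2\|g_1\|_2^2\geq-2\|g_1\|_2^2 .
\]
Since $D(0)=0$, we get $D\geq-C\mathbb{E}$ on $[0,1]$. Then (\ref{H}) yields
\[
H'\geq-(2K+1)H-C\mathbb{E}-\|g_1\|_2^2 .
\]
Multiplying by $e^{(2K+1)t}$ and integrating from $t$ to $1$ proves (\ref{max}).

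\medskip
\noindent{\it Step 2. There are $C$ and $R_1$ such that, for $R\geq R_1$,}
\begin{equation}\label{samp}
H(1)\leq C\Big(\mathbb{E}+\int_{A_R}|v(P(x),1)|^2dx\Big).
\end{equation}

Put $J(x)=|v(P(x),1)|^2$ on $A_R$ and $J=0$ elsewhere. Suppose the claim is false. Then for each integer $j\geq1$ there are $R=R_j\geq j$, a potential, a solution and a map $P$ as in the theorem such that
\begin{equation}\label{contra}
H(1)>j\Big(\mathbb{E}+\int_{\R^n}J\,dx\Big).
\end{equation}
We take $j$ large and omit it from the notation where possible.

We first select a point at which to rescale, in the spirit of the good cubes of \cite{Ko}. Let $\Sigma=\{x:\Phi_R(x,1)\geq0\}$. Outside $\Sigma$ we have $|v(\cdot,1)|\leq|u(\cdot,1)|$. So (\ref{cac}) and (\ref{contra}) give $\int_\Sigma|v(x,1)|^2dx\geq H(1)/2$. Define
\[
W(x)=\int_{-R^2}^0\int_{\R^n}\frac{|v(x+z/R,\,1+s/R^2)|^2}{(1+|z|+|s|)^{n+2}}\,dzds+j\int_{\R^n}\frac{J(x+z/R)}{(1+|z|)^{n+1}}\,dz .
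\]
By Fubini's theorem, (\ref{max}) and (\ref{contra}), we have $\int_{\R^n}W\,dx\leq C_0H(1)$ with $C_0$ independent of $j$. Hence there is $x_j\in\Sigma$ with
\begin{equation}\label{good}
W(x_j)<3C_0|v(x_j,1)|^2 .
\end{equation}
In particular $v(x_j,1)\neq0$, and we may set
\[
w_j(z,s)=\frac{v(x_j+z/R,\,1+s/R^2)}{v(x_j,1)} .
\]

Along a subsequence, $x_j/R_j\to X$ with $\Phi(X,1)\geq0$. Thus $|X|<L$, and $\chi=1$ near $(X,1)$. On any bounded subset of $\R^n\times(-\infty,0]$, for large $j$,
\[
\partial_sw_j=\triangle w_j-2\nabla\Phi\cdot\nabla w_j+\big(q+O(R^{-2})\big)w_j ,
\]
where $\nabla\Phi$ and $q$ are evaluated at $(x_j/R+z/R^2,\,1+s/R^2)$. By (\ref{good}), the $w_j$ are bounded in $L^2$ on bounded sets. By the interior estimates, a subsequence converges locally uniformly on $\R^n\times(-\infty,0]$ to a solution $w$ of (\ref{anc}), with
\[
b=\nabla\Phi(X,1),\qquad q_0=q(X,1),\qquad w(0,0)=1 .
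\]
Fatou's lemma gives $\iint w^2(1+|z|+|s|)^{-n-2}dzds\leq3C_0$. Together with the interior estimates on unit cylinders, this shows that $w$ has polynomial growth.

If $|X|\leq1$, then $q_0<0$ by Lemma \ref{lem:w}$(iv)$. Lemma \ref{lem:liou}$(i)$ then contradicts $w(0,0)=1$.

If $1<|X|<L$, then $x_j+z/R\in A_R$ for bounded $z$ and large $j$. Put
\[
p_j(z)=R\big(P(x_j+z/R)-x_j\big),\qquad d=\rho/|X| .
\]
The assumption on $P$ gives $\limsup_j|p_j(z)-z|\leq d$. By (\ref{good}), $\int_B|w_j(p_j(z),0)|^2dz=O(1/j)$ for every ball $B$. So along a further subsequence, $w_j(p_j(z),0)\to0$ for almost every $z$. For such $z$, any limit point of $p_j(z)$ is a zero of $w(\cdot,0)$ within distance $d$ of $z$. The zero set is closed, so every closed ball of radius $d$ meets it. By Lemma \ref{lem:w}$(ii)$,
\[
q_0<\kappa^2|X|^2=\Big(\frac{\pi}{2d}\Big)^2 .
\]
Now Lemma \ref{lem:liou}$(ii)$ contradicts $w(0,0)=1$. This proves (\ref{samp}).

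\medskip
\noindent{\it Step 3. Removal of the weight.}

Let $c_1=2\min_{|x|\leq1}\Phi(x,1)>0$ and $c_2=2\max\Phi$. Then $|v(x,1)|^2\geq e^{c_1R^2}|\varphi(x,1)|^2$ on $B_R$, and $|v|^2\leq e^{c_2R^2}|\varphi|^2$ everywhere. So (\ref{samp}) implies (\ref{loc}).
\end{proof}

\begin{remark}
One can choose $P$ with only $O(R^{2n})$ values. Thus $O(R^{2n})$ point measurements determine $\varphi(\cdot,1)$ in $L^2(B_R)$ up to an error $Ce^{-c_1R^2/2}\mathbb{E}^{1/2}$. No decay of $\varphi$ at infinity is needed for this.
\end{remark}

\section{Proof of the main results}

\subsection{Proof of Theorem \ref{th1}}

\begin{proof}
\noindent{\it Step 1. Proof of (\ref{int}).}

Replacing $\varphi=y_1-y_2$ by $\varphi(\sqrt Tx,Tt)$ changes $\rho$ into $\rho/T$ and $K$ into $TK$. So we may assume $T=1$ and $\rho<2\pi$. We may also assume $R_0\geq1$ and $R_0^2\geq2\rho$.

Enumerate $\omega$. For $|x|\geq R_0$, let $P(x)$ be the first $\lambda\in\omega$ with $|\lambda-x|\leq\rho/|x|$. This is a Borel map. If $P(x)=\lambda$, then $|\lambda-x|\leq|x|/2$, so $1+|\lambda|\leq\frac52|x|$. Hence $P^{-1}(\lambda)$ lies in a ball of radius $\frac{5\rho}{2(1+|\lambda|)}$, and
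\begin{equation}\label{vor}
\int_{|x|\geq R_0}|\varphi(P(x),1)|^2dx\leq C\,\mathbb{O}.
\end{equation}

Let $R\geq\max\{R_0,R_1\}$, and let $\{x_i\}$ be a maximal $R$-separated subset of $\R^n\setminus B_{2LR}$. The balls $B_R(x_i)$ cover $\R^n\setminus B_{2LR}$, and no point lies in more than $(2L+1)^n$ of the balls $B_{LR}(x_i)$. For $x\in B_{LR}(x_i)\setminus B_R(x_i)$ we have $|x|\geq LR\geq|x-x_i|$. So $P(x)$ is defined, and
\[
|P(x)-x|\leq\rho/|x-x_i| .
\]
Therefore Theorem \ref{th:loc} applies with center $x_i$ and radius $R$. It also applies with center $0$ and radius $2LR$. Adding these inequalities and using (\ref{en}) and (\ref{vor}), we obtain
\begin{equation}\label{glob}
\|\varphi(1)\|_2^2\leq Ce^{-c_1R^2}\|\varphi(0)\|_2^2+Ce^{c_3R^2}\mathbb{O},\qquad c_3=4L^2c_2 .
\end{equation}
By (\ref{en}), after enlarging $C$ this holds for all $R\geq0$.

Put $\beta=c_1/(c_1+c_3)$. If $0<\mathbb{O}<\|\varphi(0)\|_2^2$, choose $R$ with $e^{(c_1+c_3)R^2}=\|\varphi(0)\|_2^2/\mathbb{O}$. Then (\ref{glob}) gives (\ref{int}). If $\mathbb{O}=0$, let $R\to\infty$. If $\mathbb{O}\geq\|\varphi(0)\|_2^2$, then (\ref{int}) follows from (\ref{en}).

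\medskip
\noindent{\it Step 2. Proof of (\ref{obs}).}

We return to the original variables and put $N_0=\|\varphi(0)\|_2^2/\|\varphi(0)\|_{H^{-1}}^2$. Lemma \ref{lem:BT} and (\ref{int}) give
\[
\|\varphi(0)\|_2^{2\beta}\leq Ce^{CN_0}\mathbb{O}^\beta .
\]
Taking the power $1/\beta$ proves (\ref{obs}). In particular, $\mathbb{O}=0$ forces $\varphi(0)=0$, and then $\varphi=0$ by (\ref{en}).
\end{proof}

\subsection{Proof of Theorem \ref{th2}}

\begin{proof}
Choose $t_0>0$ with $c>8\pi(T+t_0)$. Let $\tilde f$ be a globally Lipschitz function which equals $f$ on $[-M,M]$, where $M=1+\|y_1\|_{L^\infty(\R^n\times(0,T))}$. Define
\[
F(x,t,w)=\begin{cases}\tilde f(y_1(x,t))-\tilde f(y_1(x,t)+w),&0<t<T,\\ 0,&-t_0<t\leq0.\end{cases}
\]
Map $(-t_0,T)$ onto $(0,1)$ by a translation and a parabolic dilation. This changes $c$ into $c/(T+t_0)>8\pi$. Theorem \ref{th:ex} then provides nonzero radial solutions $w\in L^2(\R^n\times(-t_0,T))$ of $\partial_tw-\triangle w=F(x,t,w)$, of arbitrarily small norm, with $w(\cdot,T)=0$ on $S_c$.

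Such a $w$ solves an equation of the form (\ref{lin}). Applying the interior estimates on unit balls, we get $w\in C((-t_0,T];L^2(\R^n))$ and
\[
\sup_{0\leq t\leq T}\big(\|w(t)\|_2+\|w(t)\|_\infty\big)\leq C\|w\|_{L^2(\R^n\times(-t_0,T))} .
\]
Choose $w$ so that the right side is less than $\min\{1,\varepsilon\}$. Then $y_2=y_1+w$ solves (\ref{eq}) on $[0,T]$.

If $w(0)=0$, then $w$ vanishes for $t>0$ by (\ref{en}), and for $t<0$ because the heat semigroup is injective on $L^2(\R^n)$. This is impossible, so $w(0)\neq0$. Lemma \ref{lem:BT} now gives $w(T)\neq0$.
\end{proof}

\section{Appendix A}

\subsection*{Proof of Theorem \ref{th:ex}}

We construct a right inverse of the heat operator which has small norm in a weighted space, and whose values vanish on $S_c$ at time $1$. It combines the standard duality argument for Carleman estimates with an oversampled Shannon series in the variable $|x|^2$.

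\begin{proof}
Write $\tau=1-t$ and $r_k=\sqrt{ck}$. For $\Lambda\geq1$ put
\[
\gamma(t)=\frac{t}{4(1+t^2)},\qquad\Psi=\gamma(t)|x|^2-\Lambda(e^{2\tau}-1),\qquad h_k=(r_k^2+\Lambda)^{-1/2}.
\]
Let $\mathcal{X}$ be the space of real radial functions $w$ for which $\|w\|_\Psi:=\|e^\Psi w\|_{L^2(\R^n\times(0,1))}$ is finite. Since $\Psi$ is bounded below, $\mathcal{X}$ embeds continuously in $L^2(\R^n\times(0,1))$. In this proof, constants $C$ do not depend on $\Lambda$ or $k$.

\medskip
\noindent{\it Step 1. There is a linear map $G:\mathcal{X}\to\mathcal{X}$ such that}
\begin{equation}\label{G}
(\partial_t-\triangle)Gg=g,\qquad\|Gg\|_\Psi^2\leq\Lambda^{-1}\|g\|_\Psi^2 .
\end{equation}

Apply Lemma \ref{lem:car} with $\tau$ as the time variable, $\Phi=-\Psi$ and $\mu=-2\gamma$. The function $\gamma$ is the case $m=1/4$ of (\ref{expl}), so $\gamma''+24\gamma\gamma'+64\gamma^3=0$. This equation is also satisfied by $\tau\mapsto-\gamma(1-\tau)$. Since $0\leq\gamma\leq1/8$, (\ref{quad}) gives
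\[
\mathcal{B}=2\Lambda e^{2\tau}(2-8\gamma)\geq2\Lambda,\qquad4\mu^2\leq\tfrac14,\qquad\triangle\mu=\triangle^2\Phi=0 .
\]
Integrating (\ref{D}), we obtain for all $u\in C_0^\infty(\R^n\times(0,1))$
\[
\Lambda\iint e^{-2\Psi}u^2\,dxdt\leq\iint e^{-2\Psi}|(\partial_t+\triangle)u|^2\,dxdt .
\]
Hence $-e^{-\Psi}(\partial_t+\triangle)u\mapsto\iint gu\,dxdt$ is a well-defined functional on a subspace of $L^2$, with norm at most $\Lambda^{-1/2}\|g\|_\Psi$. Let $e^\Psi Gg$ be its unique Riesz representative in the closure of that subspace. Then (\ref{G}) holds. By uniqueness, $G$ is linear and commutes with orthogonal transformations, so $Gg$ is radial.

\medskip
\noindent{\it Step 2. The numbers $b_k:=e^{r_k^2/8}(Gg)(r_k,1)$, $k\geq1$, are well defined, and}
\begin{equation}\label{tr}
\sum_{k\geq1}r_k^{n-1}h_k^3b_k^2\leq C\Lambda^{-1}\|g\|_\Psi^2 .
\end{equation}

Let $Z_k=\{(x,t):||x|-r_k|<h_k,\ 0<\tau<h_k^2\}$. We have $r_k>5$, $h_k\leq1/r_k$ and $r_{k+1}-r_k>2/r_k$, so these sets are disjoint. Since $\gamma(1)=1/8$, we have $|\Psi-r_k^2/8|\leq C$ on $Z_k$.

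As a function of $(r,t)$, $w=Gg$ solves $\partial_tw-\partial_r^2w-\frac{n-1}{r}\partial_rw=g$. In one space dimension, $W_2^{2,1}$ of a rectangle embeds in the continuous functions on its closure. So the interior $W_2^{2,1}$ estimate, rescaled by $h_k$, shows that $w$ is continuous up to $t=1$ near $r=r_k$, with
\[
|w(r_k,1)|^2\leq Cr_k^{1-n}h_k^{-3}\iint_{Z_k}\big(w^2+h_k^4g^2\big)\,dxdt .
\]
Multiply by $r_k^{n-1}h_k^3e^{r_k^2/4}$ and sum over $k$. Then (\ref{tr}) follows from (\ref{G}) and $h_k^4\leq\Lambda^{-1}$.

\medskip
\noindent{\it Step 3. Interpolation by solutions of the heat equation.}

Put $a=\pi/c$. The hypothesis $c>8\pi$ means that $a<1/8$. Fix $a_1\in(a,1/8)$ and let $\delta=\frac1{64}-a_1^2>0$. For $|\alpha|\leq1/8$ put $\zeta=\frac18-i\alpha$ and
\[
\Gamma_\alpha(x,t)=(1-4\tau\zeta)^{-n/2}\exp\Big(-\frac{\zeta|x|^2}{1-4\tau\zeta}\Big).
\]
This solves the heat equation for $0\leq t\leq1$, and $\Gamma_\alpha(x,1)=e^{-|x|^2/8}e^{i\alpha|x|^2}$. Moreover
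\[
\mathrm{Re}\,\frac{\zeta}{1-4\tau\zeta}=\frac{\frac18-\frac{\tau}{16}-4\tau\alpha^2}{(1-\frac\tau2)^2+16\tau^2\alpha^2}.
\]
At $|\alpha|=1/8$ this quotient equals $\gamma(t)$. Its numerator is nonnegative, and its denominator is nondecreasing in $|\alpha|$ and at most $1$. So the quotient is at least $\gamma(t)+4\delta\tau$ when $|\alpha|\leq a_1$.

Next,
\[
\frac{\zeta}{1-4\tau\zeta}+i\alpha=\frac18+\frac{4\tau\zeta^2}{1-4\tau\zeta},
\]
and all $\alpha$-derivatives of the right side are $O(\tau)$. Hence, for $|\alpha|\leq a_1$ and every integer $N\geq0$,
\begin{equation}\label{der}
\big|\partial_\alpha^N\big(e^{-i\alpha|x|^2}\Gamma_\alpha\big)\big|\leq C_N(1+\tau|x|^2)^Ne^{-(\gamma+4\delta\tau)|x|^2}\leq C_N'e^{-(\gamma+\delta\tau)|x|^2}.
\end{equation}

Mollifying the indicator of $[-a,a]$, we find a real even $\psi\in C_0^\infty(-a_1,a_1)$ with $\sum_{j\in\mathbb{Z}}\psi(\alpha+2aj)=1$. For $k\geq0$ define
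\[
\ell_k(x,t)=\frac1{2a}\int_\R\psi(\alpha)e^{-i\alpha ck}\,\Gamma_\alpha(x,t)\,d\alpha .
\]
Each $\ell_k$ is a real radial solution of the heat equation. Since $e^{i\alpha c}$ has period $2a$,
\begin{equation}\label{lag}
e^{r_j^2/8}\ell_k(r_j,1)=\delta_{jk}\qquad(j,k\geq0).
\end{equation}
Integrating by parts in $\alpha$ and using (\ref{der}), we get for every $N$
\begin{equation}\label{dec}
e^\Psi|\ell_k|\leq C_N\big(1+\big||x|^2-r_k^2\big|\big)^{-N}e^{-\tau(\delta|x|^2+\Lambda)} .
\end{equation}
In particular $\ell_0\in\mathcal{X}$. By (\ref{tr}), the $b_k$ grow at most polynomially. So $\sum_{k\geq1}b_k\ell_k$ converges locally uniformly on $\R^n\times[0,1]$ to a solution of the heat equation.

Take $N=n+3$ in (\ref{dec}), apply the Cauchy--Schwarz inequality in $k$, and integrate in $t$. This gives
\[
\Big\|\sum_{k\geq1}b_k\ell_k\Big\|_\Psi^2\leq C\sum_{k\geq1}b_k^2\int_{\R^n}\frac{(1+||x|^2-r_k^2|)^{-N}}{|x|^2+\Lambda}\,dx\leq C\sum_{k\geq1}r_k^{n-2}h_k^2b_k^2 .
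\]
For the last inequality we used $(|x|^2+\Lambda)^{-1}\leq h_k^2(1+||x|^2-r_k^2|)$ and integrated in the variable $|x|^2$. Since $(r_kh_k)^{-1}\leq C\Lambda^{1/2}$, (\ref{tr}) yields
\begin{equation}\label{I}
\Big\|\sum_{k\geq1}b_k\ell_k\Big\|_\Psi^2\leq C\Lambda^{-1/2}\|g\|_\Psi^2 .
\end{equation}

\medskip
\noindent{\it Step 4. The fixed point.}

Define the linear map $\mathcal{G}g=Gg-\sum_{k\geq1}b_k\ell_k$. By (\ref{G}), (\ref{lag}) and (\ref{I}),
\[
(\partial_t-\triangle)\mathcal{G}g=g,\qquad(\mathcal{G}g)(\cdot,1)=0\ \textrm{ on }S_c,\qquad\|\mathcal{G}g\|_\Psi\leq C\Lambda^{-1/4}\|g\|_\Psi .
\]
Fix $\Lambda$ so large that $CK\Lambda^{-1/4}\leq1/2$. For each $\varepsilon>0$, the map
\[
w\mapsto\varepsilon\ell_0+\mathcal{G}\big(F(\cdot,\cdot,w)\big)
\]
is then a contraction of $\mathcal{X}$. Its fixed point $w$ solves $\partial_tw-\triangle w=F(x,t,w)$ and satisfies $\|w\|_\Psi\leq2\varepsilon\|\ell_0\|_\Psi$. By (\ref{lag}), $\ell_0(\cdot,1)$ vanishes on $S_c$, and hence so does $w(\cdot,1)$. Finally $w\neq0$, because the map sends $0$ to $\varepsilon\ell_0\neq0$.
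\end{proof}

\begin{thebibliography}{99}

\bibitem{An} S. Angenent, The zero set of a solution of a parabolic equation, J. Reine Angew. Math. 390 (1988), 79--96.

\bibitem{As} G. Ascensi, On approximations by shifts of the Gaussian function, arXiv:0812.0476.

\bibitem{BT} C. Bardos and L. Tartar, Sur l'unicit\'e r\'etrograde des \'equations paraboliques et quelques questions voisines, Arch. Rational Mech. Anal. 50 (1973), 10--25.

\bibitem{Be} A. Beurling, Local harmonic analysis with some applications to differential operators, in: The Collected Works of Arne Beurling, Vol. 2, Birkh\"auser, Boston, 1989.

\bibitem{BM} N. Burq and I. Moyano, Propagation of smallness and control for heat equations, J. Eur. Math. Soc. 25 (2023), 1349--1377.

\bibitem{DWZ} Y. Duan, L. Wang and C. Zhang, Observability inequalities for the heat equation with bounded potentials on the whole space, SIAM J. Control Optim. 58 (2020), 1939--1960.

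\bibitem{DS} R. J. Duffin and A. C. Schaeffer, Some inequalities concerning functions of exponential type, Bull. Amer. Math. Soc. 43 (1937), 554--556.

\bibitem{EV} M. Egidi and I. Veseli\'c, Sharp geometric condition for null-controllability of the heat equation on $\R^d$ and consistent estimates on the control cost, Arch. Math. 111 (2018), 85--99.

\bibitem{EKPV} L. Escauriaza, C. E. Kenig, G. Ponce and L. Vega, Hardy uncertainty principle, convexity and parabolic evolutions, Comm. Math. Phys. 346 (2016), 667--678.

\bibitem{JPR} T. S. Jensen, D. Pilod and J. P. G. Ramos, Discrete unique continuation for Schr\"odinger equations, arXiv:2611.17073.

\bibitem{KR} C. Kehle and J. P. G. Ramos, Uniqueness of solutions to nonlinear Schr\"odinger equations from their zeros, arXiv:2201.05109.

\bibitem{Ko} O. Kovrijkine, Some results related to the Logvinenko--Sereda theorem, Proc. Amer. Math. Soc. 129 (2001), 3037--3047.

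\bibitem{KNS} A. Kulikov, F. Nazarov and M. Sodin, Fourier uniqueness and non-uniqueness pairs, arXiv:2306.14013.

\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva, Linear and Quasi-linear Equations of Parabolic Type, Amer. Math. Soc., Providence, 1968.

\bibitem{OU} A. Olevskii and A. Ulanovskii, On multi-dimensional sampling and interpolation, Anal. Math. Phys. 2 (2012), 149--170.

\bibitem{PW} K. D. Phung and G. Wang, Quantitative unique continuation for the semilinear heat equation in a convex domain, J. Funct. Anal. 259 (2010), 1230--1247.

\bibitem{WWZZ} G. Wang, M. Wang, C. Zhang and Y. Zhang, Observable set, observability, interpolation inequality and spectral inequality for the heat equation in $\R^n$, J. Math. Pures Appl. 126 (2019), 144--194.

\bibitem{WZ} M. Wang and C. Zhang, Observability from measurable sets for heat equations with bounded space-time potentials, arXiv:2611.16811.

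\bibitem{WZZ} M. Wang, C. Zhang and L. Zhang, Observability on lattice points for heat equations and applications, arXiv:1812.00356.

\bibitem{Za} R. A. Zalik, On approximation by shifts and a theorem of Wiener, Trans. Amer. Math. Soc. 243 (1978), 299--308.

\bibitem{ZY} G. Zheng and X. Yu, Observation estimates for a semilinear heat equation in $\R^n$, arXiv preprint, March 2025.

\bibitem{Zhu} X. Zhu, Observability from measurable sets for one-dimensional heat equations with bounded spacetime potentials, arXiv:2610.05704.

\end{thebibliography}

\end{document}
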